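# A short proof of the regret bound for energy-aware client selection under budget, scale and gap assumptions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Client selection; Combinatorial multi-armed bandit; Federated learning; Regret analysis

## Abstract

In federated learning, a server has to choose fast clients without knowing their delays or exhausting their energy. Zhu et al. (2024) proposed the algorithm EACS-FL for this task and bounded its regret by combining Lyapunov drift with a combinatorial bandit analysis. Their theorem assumes that every client can afford every round. Their proof also relies on two unstated conditions: a scale condition, that the weighted delays have constant means and unit range, and a gap condition, that suboptimal selections can be recognized from these means. In this paper, we give a short proof under the same conditions, allowing a slightly larger range. The budget assumption keeps every virtual queue at zero, so no drift analysis is needed. Hoeffding's inequality and a direct count then give the bound, with smaller constants and without its two non-vanishing terms. Two examples show that the published inequality is false if either unstated condition is dropped.

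## 1. Introduction

Federated learning (FL) trains models on the devices that hold the data. A group of clients finishes a round only when its slowest member does, and each client has limited energy. The algorithm EACS-FL of Zhu et al. [1] learns the delays as a Combinatorial Multi-Armed Bandit (CMAB) and tracks energy with virtual queues. The main result of [1] is the regret bound in its Theorem 4, which is proved together with the queue bound in its Theorem 3. Three features make that proof long.

First, the selection index depends on the queues, and the queues depend on earlier selections. This coupling is handled by a drift-plus-penalty calculation.

Second, the cost of a selection is a sum of maxima. It is rewritten as a linear expression with random weights, so that an analysis of linear rewards can be followed.

Third, the clients have different sample sizes. With $K$ clients selected per round, the proof introduces auxiliary counters and sums jointly over $2K$ sample sizes.

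In this paper, we show that all three devices can be removed. Our contributions are the following.

- Under the budget assumption of [1] (Assumption 1), we show that all queues are identically zero. This proves the queue bound and removes the coupling.
- Adding the scale and gap conditions on which the original proof relies (Assumptions 2 and 3), we prove the regret bound in three short steps. The only external result used is Hoeffding's inequality. Our bound is $\mathcal O(\ln T/T)$, whereas the published one tends to a positive constant.
- We give a counterexample to the published inequality for each of these two conditions. The theorem therefore cannot be proved from Assumption 1 alone.

## 2. Related works

Auer et al. [2] prove logarithmic regret for UCB1 by showing that a well-sampled suboptimal arm is played only when a confidence bound fails. Gai et al. [3] extend this to linear combinatorial rewards, using counters and a joint sum over sample sizes. Their confidence radius and constants reappear in the client scheduling work of Xia et al. [4] and in [1], which adds the drift method of Neely [5]. Chen et al. [6] treat monotone, smooth nonlinear rewards with counters and a chain of optimistic inequalities. Kveton et al. [7] bound confidence failures one arm at a time, and obtain sharp bounds for linear rewards through further families of events. Krishnamurthy [8] gives a short general analysis for one arm per round at a fixed confidence level. On the negative side, Salomon et al. [9] show that too small a radius destroys logarithmic regret. Chen et al. [10] and Åkerblom et al. [11] study objectives, such as an expected maximum, that are not determined by the means.

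The only earlier proof of the EACS-FL bound that we know is the one in [1]. The theorems of [2,3,6–8] do not cover this algorithm as stated, since their indices contain no queues. What we add is the observation that the queues vanish, and the resulting proof without drift, counters or linearization. We claim no new bandit technique. In the Appendix, Step 1 is the under-sampling count behind [2,3,6,7], Step 2 is the union bound of [6] and [7, Lemma 1], and Step 3 is the comparison of [6], each reduced to what this theorem needs. Our counterexamples are instances of the phenomena in [9–11].

## 3. System model and problem formulation

This section recalls the part of the model of [1] that enters the regret theorem.

### 3.1. System modeling

**Basic Model:** There are $J$ global models and a set of clients $\mathcal N=\{1,\dots,N\}$. A *selection* $S=(S_1,\dots,S_J)$ consists of $J$ disjoint groups of $k$ clients, so it uses $K=Jk\le N$ clients. We write $i\in S$ if client $i$ belongs to one of the groups. Every client takes part once in round $0$. In each round $t=1,\dots,T$, the server chooses a selection $S(t)$.

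**Delay and Energy of Clients:** In round $t$, client $i$ has a delay $D_i(t)\in[0,D_{\max}]$ and an energy cost $c_i(t)\in[0,c_{\max}]$. These are incurred and observed only if the client takes part. Its energy budget is $B_i$, and $B_{\min}$ and $B_{\max}$ are the smallest and largest budgets.

**Observations:** Let $n_i(t)$ count the rounds among $0,\dots,t$ in which client $i$ takes part, so that $1\le n_i(t-1)\le t$. The averages of its observed delays and costs before round $t$ are $\bar D_i(t)$ and $\bar c_i(t)$. The *past* of round $t$ is the history up to and including the choice of its participants.

### 3.2. Problem formulation

For a selection $S$ and a vector $x\in\mathbb R^N$, put

$$F(S,x)=\sum_{j=1}^{J}\max_{i\in S_j}x_i. \tag{1}$$

The server seeks a small total delay $\sum_{t=1}^T F(S(t),D(t))$ subject to

$$\sum_{t=1}^{T}\mathbb I\{i\in S(t)\}\,c_i(t)\le B_i,\qquad i\in\mathcal N. \tag{2}$$

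### 3.3. Problem transformation

Let $T_0$ be an upper estimate of the number of rounds, and let $V>0$ be a weight. The virtual energy deficit queues start at $\Theta_i(0)=0$ and follow

$$\Theta_i(t+1)=\Big[\Theta_i(t)+\mathbb I\{i\in S(t)\}\,c_i(t)-\frac{B_i}{T_0}\Big]^+, \tag{3}$$

where $[x]^+=\max\{x,0\}$ and the indicator equals $1$ in round $0$. The quality function of client $i$ is

$$q_i(t)=VD_i(t)+\Theta_i(t)c_i(t), \tag{4}$$

and its index is

$$\hat q_i(t)=V\bar D_i(t)+\Theta_i(t)\bar c_i(t)-Q_i(t),\qquad Q_i(t)=\sqrt{\frac{(K+1)\ln t}{n_i(t-1)}}. \tag{5}$$

## 4. Energy-aware client selection algorithm

We first recall the selection rule, and then state the assumptions and theorems.

### 4.1. Detailed algorithm

In round $t$, EACS-FL solves problem (P3) of [1]:

$$S(t)\in\arg\min_S F(S,\hat q(t)), \tag{6}$$

with ties broken arbitrarily. It then matches the groups to the models, which only permutes the groups and leaves $F$ unchanged. Finally, it observes the selected clients and updates (3) and (5). The pseudocode of [1] writes $\hat q(t-1)$ in place of $\hat q(t)$, and Remark 2 covers that version.

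### 4.2. Theoretical analysis

Let $S^*$ be a fixed selection. In [1] it is the optimal one, but our proof allows any choice.

**Definition 1.** The regret of round $t$ and the time-averaged regret are

$$r(t)=F(S(t),q(t))-F(S^*,q(t)),\qquad R(T)=\frac1T\sum_{t=1}^T\mathbb E\,r(t). \tag{7}$$

**Assumption 1** (*Budget*). $B_{\min}/T_0>c_{\max}$.

Under this assumption, Theorems 3 and 4 of [1] assert that

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i\in\mathcal N}\mathbb E\,\Theta_i(t)\le\frac{\mathcal B+VNc_{\max}D_{\max}}{B_{\min}/T_0-c_{\max}} \tag{8}$$

and

$$R(T)\le\frac{\mathcal B}{V}+Nc_{\max}D_{\max}+\frac NT\left(\frac{4K^2(K+1)}{\Delta_{\min}^2}\ln T+1+\frac{K\pi^2}{3}\right)\Delta_{\max}, \tag{9}$$

where $\mathcal B=\frac N2\left(J^2c_{\max}^2+B_{\max}^2/T_0^2\right)$.

Neither the law of the delays nor the constants $\Delta_{\min}$ and $\Delta_{\max}$ are defined in [1]. The next two assumptions supply them.

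**Assumption 2** (*Scale*). For each client $i$ there is a constant $\mu_i$ such that, for all $t\ge0$, the mean of $VD_i(t)$ given the past is $\mu_i$. The values $VD_i(t)$ of each client lie in a fixed interval of length $\sigma=\sqrt{2(K+1)/3}$.

**Assumption 3** (*Gap*). The constants $\Delta_{\min},\Delta_{\max}>0$ have the following property. Call round $t$ *bad* if

$$F(S(t),\mu)\ge F(S^*,\mu)+\Delta_{\min}.$$

Given the past, the mean of $r(t)$ is at most $\Delta_{\max}$ in a bad round, and at most $0$ in any other round.

**Remark 1.** Both assumptions come from the proof in [1].

- The tail bound after its Eq. (21) is Hoeffding's inequality for constant means and range $1$. Since $\sigma>1$, Assumption 2 includes that case.
- The exclusion of its event (20) treats every non-optimal selection as worse by $\Delta_{\min}$ in terms of the means. Its Eq. (29) charges $\Delta_{\max}$ to each such round and nothing to the others. This is Assumption 3.

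One may also read the regret of [1] in *mean form*, with $r(t)=F(S(t),\mu)-F(S^*,\mu)$. Assumption 3 is then no restriction: take $\Delta_{\min}$ and $\Delta_{\max}$ to be the smallest and largest positive values of $F(S,\mu)-F(S^*,\mu)$, or any constants if there are none. Theorem 2 and its proof apply to both forms.

**Theorem 1.** *Under Assumption 1, $\Theta_i(t)=0$ for all $i$ and $t$. In particular, (8) holds. The budget constraint (2) also holds whenever $T\le T_0$.*

**Proof.** In one round, client $i$ spends at most $c_{\max}<B_i/T_0$. By (3), a queue at zero therefore stays at zero. Over $T\le T_0$ rounds, the client spends at most $Tc_{\max}<B_i$. □

**Theorem 2.** *Under Assumptions 1–3, EACS-FL satisfies, for every $T\ge1$,*

$$R(T)\le\frac NT\left(\frac{4J^2(K+1)}{\Delta_{\min}^2}\ln T+\frac{\pi^2}{3}\right)\Delta_{\max}. \tag{10}$$

*Since $J\le K$, this implies (9).*

The proof is given in the Appendix. Table 1 shows what replaces each part of the original argument.

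**Table 1.** Comparison of the two proofs.

| Proof in [1] (its equation numbers) | Present proof |
|---|---|
| Drift, penalty and telescoping, (25)–(29) | The queues are zero |
| Auxiliary counters, (16) | A direct count of early rounds |
| Random weights representing the maxima, (16)–(20) | One chain of inequalities for $F$ |
| Sum over $2K$ sample sizes, (17) and (21)–(24) | Union bound over one client and one sample size |

## 5. Counterexamples

This section shows that (9) can fail when Assumption 2 or Assumption 3 is omitted.

### 5.1. Setup

Both examples have $J=1$, $c_i(t)=c_{\max}=1$, $T_0=T$ and $B_i=2T$. Thus Assumption 1 holds and $\mathcal B=5N/2$. The delays are independent across rounds.

### 5.2. Results

**Without the scale condition:** Take $N=2$, $k=1$, $V=100$, $D_{\max}=1$ and $T=1000$. Let $D_1(t)$ equal $1$ with probability $1/4$ and $0$ otherwise, and let $D_2(t)=1/2$. Then $\mu=(25,50)$ and the optimal selection is $S^*=\{1\}$. Assumption 3 holds with $\Delta_{\min}=\Delta_{\max}=25$, for either form of the regret.

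With probability $1/4$ we have $D_1(0)=1$. In that case, until client 1 is selected again,

$$\hat q_1(t)\ge100-\sqrt{2\ln 1000}>50\ge\hat q_2(t).$$

So client 2 is selected in every round, and $R(T)\ge25/4$. The right-hand side of (9) is only

$$0.05+2+0.05\left(\frac{8\ln1000}{625}+1+\frac{\pi^2}{3}\right)<2.3.$$

**Without the gap condition:** Take $N=3$, $k=2$, $V=1000$ and $D_{\max}=10^{-3}$. Let $VD_1(t)=0.6$ and $VD_3(t)=0.7$, and let $VD_2(t)$ be $0$ or $1$ with equal probability. Assumption 2 holds, and the costs are as follows.

| $S$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|
| $F(S,\mu)$ | 0.6 | 0.7 | 0.7 |
| $\mathbb E\,F(S,q(t))$ | 0.8 | 0.7 | 0.85 |

Apply Theorem 2 in mean form, comparing with $\{1,2\}$. It shows that the expected fraction of rounds in which EACS-FL selects $\{1,2\}$ tends to $1$. For the regret (7), however, the optimal selection is $S^*=\{1,3\}$, so $R(T)\to0.1$. The right-hand side of (9) tends to $0.0075+0.003=0.0105$, whatever positive constants are used for $\Delta_{\min}$ and $\Delta_{\max}$.

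## 6. Conclusion

We have given a short proof of the regret bound for EACS-FL under its stated budget assumption and the scale and gap conditions implicit in its original proof. Neither implicit condition can simply be omitted. The proof is short because the budget assumption keeps the queues empty, so that energy never affects a selection. The case of budgets that actually restrict the selection lies outside both the original theorem and ours.

## Appendix

We use Hoeffding's inequality [12] in the following form, which is [3, Lemma 1] after rescaling.

**Lemma 1.** *Let $X_1,\dots,X_n$ take values in a fixed interval of length $\sigma$, and suppose that $\mathbb E[X_m\mid X_1,\dots,X_{m-1}]=\mu$ for every $m$. Then, for $x\ge0$,*

$$\mathbb P\left\{\left|\frac{X_1+\dots+X_n}{n}-\mu\right|>x\right\}\le2e^{-2nx^2/\sigma^2}.$$

**Proof of Theorem 2.** By Theorem 1, $\hat q_i(t)=V\bar D_i(t)-Q_i(t)$. Put

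$$\ell=\frac{4J^2(K+1)\ln T}{\Delta_{\min}^2}.$$

Call a round $t\in\{1,\dots,T\}$ *early* if $n_i(t-1)\le\ell$ for some $i\in S(t)$. Call it *noisy* if $|V\bar D_i(t)-\mu_i|>Q_i(t)$ for some $i\in\mathcal N$.

*Step 1: At most $N\ell$ rounds are early.* The count $n_i$ starts at $1$ and increases whenever client $i$ is selected. So each client makes at most $\ell$ rounds early.

*Step 2: The expected number of noisy rounds is at most $N\pi^2/3$.* Fix $i$. Let $X_1,X_2,\dots$ be the successive observed values of $VD_i$, continued by the constant $\mu_i$ after the last one. The past of a round determines whether that round supplies $X_m$ and, if it does, the values $X_1,\dots,X_{m-1}$. By Assumption 2, Lemma 1 therefore applies to this sequence.

For fixed $n$ and $x=\sqrt{(K+1)\ln t/n}$, the bound in Lemma 1 equals $2t^{-3}$. There are $N$ clients and at most $t$ possible values $n$ of $n_i(t-1)$. So round $t$ is noisy with probability at most $2Nt^{-2}$, and $\sum_{t\ge1}2Nt^{-2}=N\pi^2/3$.

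*Step 3: Every bad round is early or noisy.* Suppose that round $t$ is neither. Then $\hat q_i(t)\le\mu_i\le\hat q_i(t)+2Q_i(t)$ for every client. For $i\in S(t)$, the inequalities $n_i(t-1)>\ell$ and $t\le T$ also give $2Q_i(t)<\Delta_{\min}/J$. Since $F$ is a sum of $J$ maxima,

$$F(S(t),\mu)-\Delta_{\min}<F(S(t),\hat q(t))\le F(S^*,\hat q(t))\le F(S^*,\mu),$$

where the middle inequality is (6). Hence round $t$ is not bad.

The expected number of bad rounds is thus at most $N(\ell+\pi^2/3)$. By Assumption 3, $T\,R(T)$ is at most $\Delta_{\max}$ times this number, which is (10). □

**Remark 2.** Suppose instead that round $1$ is arbitrary and that each round $t\ge2$ minimizes $F(S,\hat q(t-1))$. Replace $\ell$ by $\ell+1$ in the definition of an early round, so that round $1$ is early. If round $t$ is not early, its selected clients have $n_i(t-2)>\ell$. Step 3 then applies to $\hat q(t-1)$ unless round $t-1$ is noisy. Thus (10) holds with $1+\pi^2/3$ in place of $\pi^2/3$, which still implies (9).
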